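# Private communication above capacity with public feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the private capacity of a quantum wiretap channel need not be a sharp threshold once the receiver can reply in public. For every $\varepsilon>0$ we construct a finite-dimensional memoryless wiretap channel whose private capacity, even with unlimited two-way public discussion, is exceeded by codes of every sufficiently large length. These codes use one feedback message, never make a decoding error, and have secrecy error at most $\varepsilon$. The strong converse fails in the same way for secret-key distillation from tripartite states. The same examples show that the key rate and the discussion-assisted private capacity are discontinuous, and that one catalytic entangled pair can raise the asymptotic key rate. In all examples the eavesdropper receives a classical variable, and not the whole environment. The main ingredient is an ensemble of bipartite states for which local measurements can identify arbitrarily many independent samples at once with probability close to one, although each single sample is misidentified with probability bounded away from zero.

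## 1. Introduction

Wolfowitz's strong converse [1] says that the error of a code for a discrete memoryless channel tends to one at every rate above capacity. It remains true when the receiver can reply to the sender [2]. The capacity of such a channel therefore does not depend on how much error one tolerates.

For general quantum channels the corresponding statements are recent. Cheng and Tomamichel [3] proved exponential strong converses for the unassisted classical and quantum capacities of all finite-dimensional memoryless channels. Beigi and Tomamichel [4] gave a proof by blowing-up lemmas. Cheng, Hirche and Tomamichel [5] treated private communication over an arbitrary finite-dimensional wiretap channel $A\to BE$. These results hold although the capacities are known only through regularized formulas. They suggest that a memoryless channel between one sender and one receiver always has a sharp threshold.

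None of these results allows interaction. Interaction matters most for secrecy: public discussion can increase secrecy rates already for classical channels [6, 7], and it is part of the standard model of quantum key distillation [8, 9]. In this model strong converses are known for particular classes, such as degraded classical sources and channels [10, 11]. There are also general strong converse bounds in terms of entanglement measures [12, 13], which settle the question whenever they are achievable. We know of no earlier proof or counterexample for general states and channels.

We show that the strong converse is false in this model, and that it can fail at arbitrarily small error. For every $\varepsilon>0$ there is a tripartite state whose key rate at error $\varepsilon$ strictly exceeds its key rate at vanishing error (Theorem 3). There is also a wiretap channel with the same property (Theorem 4). One public message from the receiver suffices to exceed capacity, while the upper bound on capacity covers all two-way protocols. By [5], no such channel exists without discussion.

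Two further properties fail with the strong converse (Theorem 5).

- *Continuity.* Leung and Smith [14] proved that the unassisted private capacity is continuous in the channel, and their telescoping argument is a main step in [3]. We show that public feedback can make the private capacity discontinuous.
- *Independence of catalysts.* Catalysts do not make states with positive partial transpose distillable [15], and they do not improve entanglement distillation from distillable states [16]. We show that one entangled pair, returned intact, can increase an asymptotic key rate. This is in the spirit of the link between strong converses and edge removal found by Kosut and Kliewer [17].

The examples have two restrictions. The state and the channel depend on $\varepsilon$. Also, the eavesdropper holds a specified system $E$, as in [5, 9], which does not purify the honest parties' systems. We make no claim about a purifying eavesdropper, or about the two-way assisted quantum capacity.

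The construction has a quantum part and a classical part. The quantum part hides a label in a bipartite state. Its Gram matrix is of the kind that Haagerup and Musat [18] used to separate factorizable from mixed-unitary channels. The connection between that separation and local measurements comes from Gregoratti and Werner [19] and Watrous [20]. Catalysis in local state discrimination was observed by Yu, Duan and Ying [21]. The classical part is a compound eavesdropper [22] for a point and a line through it, a source whose use in key agreement is studied in [23].

Section 2 states the results and explains how the parts fit together. Sections 3 and 4 analyze the quantum and classical parts. Section 5 bounds the key rates, Section 6 treats channels and continuity, and Section 7 concludes.

## 2. Proof Outline and Main Results

### 2.1 Secrecy with public discussion

Logarithms are binary. Alice, Bob and Eve hold the systems $A$, $B$ and $E$ of $n$ copies of a finite-dimensional state $\rho_{ABE}$. In each of finitely many rounds, Alice or Bob applies a local instrument and announces its outcome, which takes finitely many values. Eve receives the transcript $T$. Finally Alice and Bob measure locally to obtain $S_A,S_B\in\{1,\dots,M\}$. This is an $(n,M,\varepsilon)$ protocol if the final state satisfies

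$$
\frac12\Big\|\omega_{S_AS_BTE^n}-\frac1M\sum_{k=1}^M|kk\rangle\langle kk|\otimes\tau_{TE^n}\Big\|_1\le\varepsilon \tag{1}
$$

for some state $\tau$. Let $K_\varepsilon(\rho)$ be the supremum of the rates $r$ for which such protocols with $M\ge2^{nr}$ exist for all large $n$. The key rate is $K(\rho)=\inf_{\varepsilon>0}K_\varepsilon(\rho)$. The strong converse is the statement that $K_\varepsilon=K$ for all $\varepsilon\in(0,1)$.

For a wiretap channel $\mathcal N:A\to BE$, let $S_A$ be a uniformly random message and $S_B$ Bob's estimate after $n$ channel uses. We again use criterion (1). We write $P^{\leftrightarrow}_\varepsilon$ and $P^{\leftrightarrow}$ for the rates when arbitrary public discussion is allowed before, between and after the uses. We write $P^{\leftarrow}_\varepsilon$ and $P^{\leftarrow}$ when only Bob may speak.

### 2.2 Guessing one label and guessing all labels

Fix a prime $d$. Let $u_g$, $g\in\mathbb Z_m$, be representatives of the Clifford group of $\mathbb C^d$ modulo phases. Put $\zeta=e^{2\pi i/m}$ and $|\Phi\rangle=d^{-1/2}\sum_j|jj\rangle$. Alice holds a register $G\cong\mathbb C^m$, and Bob holds two qudits $Q=Q_1Q_2$. For each *label* $f\in\mathbb Z_m$ define

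$$
|\psi^f\rangle_{GQ}=\frac1{\sqrt m}\sum_g\zeta^{fg}\,|g\rangle_G|\beta_g\rangle_Q,
\qquad |\beta_g\rangle=(u_g\otimes I)|\Phi\rangle. \tag{2}
$$

These states are orthonormal. Their average is separable:

$$
\bar\psi=\frac1m\sum_f|\psi^f\rangle\langle\psi^f|
=\frac1m\sum_g|g\rangle\langle g|\otimes|\beta_g\rangle\langle\beta_g|. \tag{3}
$$

A measurement is *separable* if each effect is a sum of products of positive operators across the Alice–Bob cut. Every measurement implemented by local operations and public discussion is separable.

**Theorem 1 (Local discrimination).** *For every prime $d$ there is $c>0$ such that the following holds for all $n$. Let $F_1,\dots,F_n$ be independent uniform labels, and let Alice and Bob share $\psi^{F_1}\otimes\dots\otimes\psi^{F_n}$.*

*(a) Every separable measurement with outcome $\hat F^n\in\mathbb Z_m^n$ satisfies $\Pr[\hat F_i\ne F_i]\ge c$ for each $i$.*

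*(b) With local operations and one message from Bob, Alice can obtain a guess with $\Pr[\hat F^n=F^n]\ge\big(\tfrac d{d+1}\big)^2$.*

*(c) If they also share one copy of $\Phi$, then with one message from Bob, Alice can learn $F^n$ with certainty. The copy of $\Phi$ is returned unchanged.*

The expected number of wrong labels is thus always at least $cn$. Yet the errors can be concentrated on a single event of probability at most $2/(d+1)$. A capacity is governed by the expectation, whereas a code with fixed error may ignore the event. It remains to build a task in which each wrong label has a cost.

### 2.3 One source and two eavesdroppers

Choose primes $q<q'<2q$. For a triple $W=(a,b,s)\in\{1,\dots,q\}^3$ set

$$
\begin{aligned}
X&=(a,b), & Y&=(s,\ b+sa \bmod q'),\\
Z^0&=(a,\ s+ab\bmod q), & Z^1&=(b,s).
\end{aligned} \tag{4}
$$

Let $W$ be uniform, give $X$ to Alice and $Y$ to Bob, and give Eve either $Z^0$ or $Z^1$. If Alice knows which, she can establish $\log q$ bits of perfect key.

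- If Eve holds $Z^0$, Alice announces $a$. Bob computes $b$, which is uniform and independent of $Z^0$.
- If Eve holds $Z^1$, Alice announces $b$. Bob computes $a$, using $s\not\equiv0\pmod{q'}$. It is uniform and independent of $Z^1$.

In both cases Eve already knew the announced value. The next inequality shows that, for large $q$, no strategy does this well against both eavesdroppers.

For a string $W=(W_1,\dots,W_N)$ of triples and $\varphi\in\{0,1\}^N$, let $X$ and $Y$ denote the corresponding strings. Put $Z^\varphi=(Z^{\varphi_k}(W_k))_k$, and let $\bar\varphi$ be the complement of $\varphi$.

**Proposition 2 (Two eavesdroppers).** *Let $W$ be a string of $N$ triples and $S$ a finite random variable, with an arbitrary joint distribution. For every $\varphi\in\{0,1\}^N$,*

$$
\frac{H(S|Z^\varphi)+H(S|Z^{\bar\varphi})}2
\le\frac{12}{13}N\log q+\frac N2+H(S|X)+H(S|Y). \tag{5}
$$

Since the distribution is arbitrary, (5) can be applied after conditioning on any transcript.

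### 2.4 Failure of the strong converse

We let the label select the eavesdropper. Put $J=\lceil\log m\rceil$, and let $\lambda_1(f),\dots,\lambda_J(f)$ be the binary digits of $f\in\{0,\dots,m-1\}$. Draw a uniform label $F$ and, independently, $J$ independent uniform triples $W_1,\dots,W_J$. Distribute the systems as follows.

| Party | Systems |
|---|---|
| Alice | the register $G$ of $\psi^F$, and $X(W_j)$ for all $j$ |
| Bob | the register $Q$ of $\psi^F$, and $Y(W_j)$ for all $j$ |
| Eve | the label $F$, and $Z^{\lambda_j(F)}(W_j)$ for all $j$ |

This defines $\rho_{ABE}$. Eve's system is classical, and $\rho_{AB}$ is separable by (3). Set

$$R=J\log q.$$

If Alice knew the labels, she could establish key at rate $R$. By Theorem 1(b) she can guess all of them correctly with high probability.

To bound $K(\rho)$, we resample the labels from their posterior distribution given the classical data of a protocol. This produces a second eavesdropper, against whom the key is exactly as secure as against the first. By Theorem 1(a), the two eavesdroppers differ in at least $cn$ positions on average. Proposition 2 charges a loss of order $\log q$ for each such position. For large $q$ this loss exceeds everything the quantum registers can contribute.

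**Theorem 3 (Key distillation).** *For every $\varepsilon\in(0,1)$, the primes $d$ and $q$ can be chosen so that*

$$K(\rho)<R\le K_\varepsilon(\rho).$$

*The lower bound is attained with one public message in each direction, and with $S_A=S_B$ always.*

**Theorem 4 (Private communication).** *For every $\varepsilon\in(0,1)$ there is a finite-dimensional wiretap channel $\mathcal N:A\to BE$ with*

$$P^{\leftarrow}(\mathcal N)\le P^{\leftrightarrow}(\mathcal N)<P^{\leftarrow}_\varepsilon(\mathcal N)\le P^{\leftrightarrow}_\varepsilon(\mathcal N).$$

*Eve's output is classical, and the channel to Bob is entanglement breaking. The codes that exceed capacity use a single feedback message and have zero decoding error.*

**Theorem 5 (Catalysis and discontinuity).** *Let $\rho$ be the state of Theorem 3.*

*(a) With one additional copy of $\Phi$, Alice and Bob can distill $nR$ bits of perfect key from $\rho^{\otimes n}$, for every $n$, and return $\Phi$ unchanged.*

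*(b) There are finite-dimensional systems on which $K$ is discontinuous in trace norm. There are also finite-dimensional systems on which $P^{\leftarrow}$ and $P^{\leftrightarrow}$ are discontinuous in diamond norm.*

## 3. Local discrimination

We need two standard properties of the Clifford group.

**Fact 1 (Clifford group [24, 25]).** Let $d$ be prime. The Clifford group of $\mathbb C^d$ contains the $d^2$ Pauli operators and is finite modulo phases.

1. It is a unitary 2-design. That is, the averages of $u\otimes\bar u$ and of $u^{\otimes2}\otimes\bar u^{\otimes2}$ over the representatives $u_g$ equal their Haar averages.
2. Up to phases, the orbit of $|0\rangle$ is a union of $d+1$ mutually unbiased orthonormal bases.

### 3.1 A single label

For a unit vector $v\in\mathbb C^d\otimes\mathbb C^d$ and a unitary $u$, put $t_v(u)=d^2|\langle v|(u\otimes I)|\Phi\rangle|^2$. Define

$$
c=1-\max_{\|v\|=1}\ \frac2m\sum_g\frac{t_v(u_g)}{1+t_v(u_g)}. \tag{6}
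$$

**Lemma 6 (One copy).** *The constant $c$ is positive. Every separable measurement on one copy of $\psi^F$, with $F$ uniform, identifies $F$ with probability at most $1-c$.*

*Proof.* Regard $v$ as a $d\times d$ matrix $V$, so that $t_v(u)=d\,|\operatorname{Tr}V^\dagger u|^2$. By Fact 1, the average of $t_v(u_g)$ over $g$ equals the Haar average, which is one.

Suppose that $t_v(u_g)=1$ for all $g$. By the 2-design property, the Haar average of $(t_v-1)^2$ vanishes, so $t_v(u)=1$ for every unitary $u$. Now take a singular value decomposition $V=U_1\Sigma U_2$, and let $\Pi$ be a cyclic shift. The unitary $u=U_1\Pi U_2$ has $\operatorname{Tr}V^\dagger u=\operatorname{Tr}\Sigma\Pi=0$, a contradiction.

Thus $t_v(u_g)$ has mean one and is not constant. Since $t/(1+t)$ is strictly concave, the expression maximized in (6) is less than one for each $v$. Compactness gives $c>0$.

Refine a separable measurement into effects $|\alpha_x\rangle\langle\alpha_x|\otimes|v_x\rangle\langle v_x|$ with $\|v_x\|=1$. Write $\alpha_{xg}=|\langle g|\alpha_x\rangle|$ and $t_{xg}=t_{v_x}(u_g)$. The $g$th diagonal block of the completeness relation reads $\sum_x\alpha_{xg}^2|v_x\rangle\langle v_x|=I_Q$. Its trace and its expectation in $\beta_g$ give

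$$
\sum_x\alpha_{xg}^2=d^2,\qquad\sum_x\alpha_{xg}^2t_{xg}=d^2. \tag{7}
$$

For every label $f$, the triangle and Cauchy–Schwarz inequalities yield

$$
\begin{aligned}
|\langle\alpha_x,v_x|\psi^f\rangle|^2
&\le\frac1{md^2}\Big(\sum_g\alpha_{xg}\sqrt{t_{xg}}\Big)^2\\
&\le\frac1{md^2}\Big(\sum_g\alpha_{xg}^2(1+t_{xg})\Big)\Big(\sum_g\frac{t_{xg}}{1+t_{xg}}\Big)\\
&\le\frac{1-c}{2d^2}\sum_g\alpha_{xg}^2(1+t_{xg}).
\end{aligned}
$$

Take $f$ to be the guess made on outcome $x$, sum over $x$, and multiply by the prior $1/m$. By (7), the success probability is at most $1-c$. ∎

### 3.2 All labels

Bob's register $\beta_g$ is a program for the gate $u_g$. He can run $n$ such programs in succession on one qudit by gate teleportation [26].

**Lemma 7 (Chaining).** *Let Alice and Bob share $\psi^{f_1}\otimes\dots\otimes\psi^{f_n}$, and let Bob hold a further qudit $B_0$ in a state $|v\rangle$, possibly entangled with another system. Bob has a measurement whose outcomes are Pauli operators $\sigma_1,\dots,\sigma_n$, uniformly distributed whatever the labels are. It leaves the state*

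$$
m^{-n/2}\sum_{\mathbf g\in\mathbb Z_m^n}\zeta^{\mathbf f\cdot\mathbf g}\,|\mathbf g\rangle_{G^n}\otimes C_{\mathbf g}|v\rangle,
\qquad
C_{\mathbf g}=u_{g_n}\sigma_n\cdots u_{g_1}\sigma_1, \tag{8}
$$

*where $C_{\mathbf g}$ acts on Bob's one remaining qudit.*

*Proof.* Bob measures $B_0$ and the register $Q_2$ of the first copy in the Bell basis $\{(\sigma^\dagger\otimes I)|\Phi\rangle\}_\sigma$. The outcome $\sigma$ maps $|v\rangle_{B_0}|\beta_g\rangle_{Q_1Q_2}$ to $d^{-1}u_g\sigma|v\rangle_{Q_1}$. This map is linear, so the superposition over $g$ is preserved. The vectors $|g\rangle_G$ are orthonormal, so each outcome has probability $d^{-2}$. Bob renames $Q_1$ as $B_0$ and repeats with the next copy. ∎

### 3.3 Proof of Theorem 1

**(a)** Fix $i$ and average over all labels other than $F_i$. The other copies are then in the separable state $\bar\psi^{\otimes(n-1)}$, independently of $F_i$. Contracting a separable effect with a separable state on some of its registers leaves a separable effect. Hence $\hat F_i$ is the outcome of a separable measurement on the $i$th copy alone, and Lemma 6 applies.

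**(b)** Bob applies Lemma 7 with $|v\rangle=|0\rangle$. Fix the outcomes $\sigma_1,\dots,\sigma_n$. Every $C_{\mathbf g}$ is a Clifford unitary, so $C_{\mathbf g}|0\rangle$ lies, up to a phase, in exactly one of the $d+1$ bases of Fact 1.

Bob chooses a basis that contains $C_{\mathbf g}|0\rangle$ for at most a fraction $1/(d+1)$ of the strings $\mathbf g$. This choice depends only on his outcomes. He measures his qudit in that basis, obtains $y$, and announces all his outcomes.

Put $\gamma_y(\mathbf g)=\langle y|C_{\mathbf g}|0\rangle$. For at least a fraction $d/(d+1)$ of the strings $\mathbf g$, we have $|\gamma_y(\mathbf g)|=d^{-1/2}$ for all $y$. Alice knows the function $\gamma_y$ and removes its phases with a diagonal unitary. Her unnormalized state becomes

$$m^{-n/2}\sum_{\mathbf g}\zeta^{\mathbf f\cdot\mathbf g}\,|\gamma_y(\mathbf g)|\,|\mathbf g\rangle.$$

She measures in the Fourier basis of $\mathbb Z_m^n$. The probability that her outcome is $\mathbf f$ equals

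$$
\sum_y\Big(m^{-n}\sum_{\mathbf g}|\gamma_y(\mathbf g)|\Big)^2
\ge d\Big(\frac d{d+1}\cdot\frac1{\sqrt d}\Big)^2=\Big(\frac d{d+1}\Big)^2.
$$

**(c)** Bob applies Lemma 7 to his half of $\Phi$ and announces the outcomes. Controlled on $\mathbf g$, Alice applies the complex conjugate $\bar C_{\mathbf g}$ to her half. Since $(\bar C\otimes C)|\Phi\rangle=|\Phi\rangle$ for every unitary $C$, the state becomes

$$m^{-n/2}\sum_{\mathbf g}\zeta^{\mathbf f\cdot\mathbf g}|\mathbf g\rangle\otimes|\Phi\rangle.$$

A Fourier measurement on $G^n$ now reveals $\mathbf f$. ∎

## 4. Two eavesdroppers

### 4.1 Graphs without four-cycles

The following lemma is an entropic form of the Kővári–Sós–Turán counting argument [27].

**Lemma 8 (Four-cycle inequality).** *Let $U=(U_1,\dots,U_N)$ and $V=(V_1,\dots,V_N)$ be random strings. Suppose that, for each $k$, the pair $(U_k,V_k)$ is always an edge of a fixed finite bipartite graph with no four-cycle and with degrees at most $q$. The graph may depend on $k$. Then*

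$$
3H(U,V)\le2H(U)+2H(V)+N(\log q+1). \tag{9}
$$

*Proof.* Let $U'$ be a conditionally independent copy of $U$ given $V$. Let $e$ be the expected number of positions with $U_k=U'_k$.

If $U_k\ne U'_k$, then $V_k$ is their unique common neighbor. Otherwise $V_k$ has at most $q$ possible values. Therefore

$$H(V)+2H(U|V)=H(U,U',V)\le2H(U)+e\log q.$$

Given $U$ and $V$, the string $U'$ is specified by the positions where it differs from $U$, together with one neighbor of $V_k$ at each such position. Therefore

$$H(U|V)=H(U'|U,V)\le N+(N-e)\log q.$$

Adding these inequalities and then adding $2H(V)$ to both sides proves (9). ∎

**Lemma 9 (The two graphs).** *As $W$ ranges over all triples, each of the pairs $(X,Y)$ and $(Z^0,Z^1)$ ranges over the edges of a bipartite graph with no four-cycle and with degrees at most $q$. Each pair determines $W$.*

*Proof.* The last assertion is clear from (4). The triple $W$ is also determined by each of $(X,s)$, $(Y,a)$, $(Z^0,b)$ and $(Z^1,a)$. This bounds the degrees.

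A common neighbor of two distinct values $(a,b)$ and $(a',b')$ of $X$ satisfies $s(a-a')\equiv b'-b\pmod{q'}$. This forces $a\ne a'$ and determines $s$, and hence the neighbor.

A common neighbor of two distinct values $(b,s)$ and $(b',s')$ of $Z^1$ satisfies $a(b-b')\equiv s'-s\pmod q$. This forces $b\ne b'$ and determines $a$, and hence the neighbor. ∎

### 4.2 Proof of Proposition 2

Let $r$ be the left side of (5). Put $\ell=N\log q$ and $\delta=H(S|X)+H(S|Y)$.

We first show that secrecy against both eavesdroppers requires $H(W)$ to be large. Lemma 8, applied to $(Z^\varphi,Z^{\bar\varphi})$, gives

$$
2H(W|Z^\varphi)+2H(W|Z^{\bar\varphi})
=4H(W)-2H(Z^\varphi)-2H(Z^{\bar\varphi})\le H(W)+\ell+N.
$$

We have $H(S|Z^\varphi)\le H(W|Z^\varphi)+H(S|W)$, and likewise for $\bar\varphi$. Since $H(S|W)\le\delta/2$, it follows that

$$
4r\le H(W)+\ell+N+2\delta. \tag{10}
$$

Next we show that a variable known to both parties requires $H(W)$ to be small. Apply Lemma 8 to $(X,Y)$, conditioned on each value of $S$. Using $H(X)\le2\ell$ and $H(Y)\le2\ell+N$, we obtain

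$$
\begin{aligned}
3H(W)-3H(S)&\le3H(W|S)\\
&\le2H(X|S)+2H(Y|S)+\ell+N\\
&=2\big(H(X)+H(Y)+\delta-2H(S)\big)+\ell+N\\
&\le9\ell+3N+2\delta-4H(S).
\end{aligned}
$$

That is,

$$
3H(W)+H(S)\le9\ell+3N+2\delta. \tag{11}
$$

Finally, $r\le H(S)$. Three times (10), combined with (11), gives $13r\le12\ell+6N+8\delta$. This implies (5). ∎

## 5. Key rates

We now consider $n$ copies of the state from Section 2.4. In this section $F=(F_1,\dots,F_n)$ is the string of labels and $W=(W_{ij})$ is the array of $nJ$ triples. We write $X$ and $Y$ for Alice's and Bob's classical data. Eve holds $F$ and

$$Z^F=\big(Z^{\lambda_j(F_i)}(W_{ij})\big)_{i,j}.$$

### 5.1 Achievability

**Proposition 10.** *For every $n$ there is an $\big(n,q^{nJ},\tfrac2{d+1}\big)$ protocol for $\rho$ with one message in each direction and with $S_A=S_B$ always.*

*Proof.* Alice and Bob run the measurement of Theorem 1(b), and Alice obtains $\hat F$. She announces $\hat F$. For each $(i,j)$ she also announces $a_{ij}$ if $\lambda_j(\hat F_i)=0$, and $b_{ij}$ otherwise. The key consists of the coordinates of $X$ that she did not announce. As in Section 2.3, Bob recovers them whether or not $\hat F$ is correct.

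The labels and all measurement outcomes are jointly independent of $W$. Condition on any values of these variables with $\hat F=F$. Each announced coordinate is then already part of $Z^F$, and the key is uniform and independent of $Z^F$.

Hence, conditioned on $\hat F=F$, the output is an ideal key. Take $\tau$ in (1) to be the actual marginal on $TE^n$. By convexity, the error is at most

$$\Pr[\hat F\ne F]\le1-\Big(\frac d{d+1}\Big)^2\le\frac2{d+1}.\qquad∎$$

### 5.2 Converse

**Fact 2 (Continuity of conditional entropy [28]).** If two states on $SC$ are within trace distance $\varepsilon$ and $\dim S=M$, then their conditional entropies $H(S|C)$ differ by at most $2\varepsilon\log M+2$.

**Proposition 11 (Finite-block converse).** *Every $(n,M,\varepsilon)$ protocol for $\rho$ satisfies*

$$
(1-5\varepsilon)\log M\le n\Big(R-\frac c{13}\log q+4J\Big)+5. \tag{12}
$$

*Proof.* Write $S=S_A$ and $\xi=1+\varepsilon\log M$. Criterion (1) gives $\Pr[S_A\ne S_B]\le\varepsilon$. By Fano's inequality, both $H(S_A|S_B)$ and $H(S_B|S_A)$ are at most $\xi$. By Fact 2,

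$$
H(S|T,F,Z^F)\ge(1-2\varepsilon)\log M-2. \tag{13}
$$

*Step 1: the key is nearly determined by either party's classical data.* The distribution of $(W,T,S_A,S_B)$ depends only on $\rho_{AB}$. By (3), we may generate it by drawing a uniform $\Gamma\in\mathbb Z_m^n$, independent of $W$, and giving Alice $|\Gamma\rangle$ and Bob $\bigotimes_i|\beta_{\Gamma_i}\rangle$.

Given $(\Gamma,X,Y)$, the initial state is a product state. The probability of the outputs therefore factorizes as

$$\Pr[t,s_A,s_B\mid\mathbf g,x,y]=\mu(t,s_A,\mathbf g,x)\,\nu(t,s_B,\mathbf g,y)$$

for some nonnegative functions $\mu$ and $\nu$. So $S_A$ is independent of $S_B$ given $(\Gamma,X,T)$, and

$$H(S_A|X,T)\le H(\Gamma)+H(S_A|\Gamma,X,T,S_B)\le nJ+\xi.$$

In the same way $H(S_B|Y,T)\le nJ+\xi$. Since $H(S_A|Y,T)\le H(S_B|Y,T)+\xi$, we conclude that

$$
H(S|X,T)+H(S|Y,T)\le2nJ+3\xi. \tag{14}
$$

This bound does not involve $\Gamma$, which will not be used again.

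*Step 2: a second eavesdropper.* Draw $\tilde F$ from the conditional distribution of $F$ given $(W,T,S_A,S_B)$, conditionally independently of $F$. Then $(F,W,T,S)$ and $(\tilde F,W,T,S)$ have the same distribution, so

$$
H(S|T,F,Z^F)=H(S|T,\tilde F,Z^{\tilde F}). \tag{15}
$$

Fix a value of $W$. The labels are still independent and uniform. The protocol is now a separable measurement on $\bigotimes_i\psi^{F_i}$ with outcome $(T,S_A,S_B)$, and $\tilde F$ is a randomized function of that outcome. Theorem 1(a) gives $\Pr[\tilde F_i\ne F_i]\ge c$ for each $i$.

Distinct labels differ in at least one binary digit. The set

$$D=\{(i,j):\lambda_j(F_i)\ne\lambda_j(\tilde F_i)\}$$

therefore satisfies

$$
\mathbb E|D|\ge cn. \tag{16}
$$

*Step 3: the loss on $D$.* Let $V=(T,F,\tilde F,W_{D^c})$, where $W_{D^c}$ lists the triples outside $D$. Given Eve's view of a triple, that triple has at most $q$ possible values. Also $H(\tilde F)\le nJ$. The chain rule gives

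$$
H(S|T,F,Z^F)\le nJ+\big(nJ-\mathbb E|D|\big)\log q+H(S|V,Z^F_D). \tag{17}
$$

The same bound holds with $F$ and $\tilde F$ exchanged.

Condition on a value of $V$. The set $D$ is then fixed, and $Z^F_D$ and $Z^{\tilde F}_D$ are complementary views $Z^\varphi$ and $Z^{\bar\varphi}$ of $W_D$. Apply Proposition 2 and average over $V$:

$$
\frac{H(S|V,Z_D^F)+H(S|V,Z_D^{\tilde F})}2
\le\frac{12}{13}\mathbb E|D|\log q+\frac{nJ}2+H(S|V,X_D)+H(S|V,Y_D).
$$

The pair $(V,X_D)$ determines $(T,X)$, and $(V,Y_D)$ determines $(T,Y)$. So the last two terms are bounded by (14). Average the two versions of (17), and use (15) and (16). This gives

$$
H(S|T,F,Z^F)\le nR-\frac{cn}{13}\log q+4nJ+3\xi.
$$

Together with (13), this is (12). ∎

### 5.3 Proof of Theorem 3

Choose a prime $d$ with $2/(d+1)\le\varepsilon$. This fixes $m$, $J$ and $c$. Next choose a prime $q$ with $c\log q\ge104J$, and a prime $q'$ between $q$ and $2q$, which exists by Bertrand's postulate.

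Proposition 10 gives $K_\varepsilon(\rho)\ge R$. In Proposition 11, let $n\to\infty$ and then let the error tend to zero. We obtain

$$
K(\rho)\le R-\frac c{13}\log q+4J\le R-\frac c{26}\log q<R.\qquad∎
$$

## 6. Channels and continuity

### 6.1 Proof of Theorem 4

We turn the state into a channel by teleportation, following the simulation idea of [29]. Take $\rho$ from Theorem 3, and rename Alice's system $A'$. Choose $\theta>0$ with

$$
\frac R{1+\theta}>K(\rho). \tag{18}
$$

The input of $\mathcal N$ consists of a quantum register $A_1\cong A'$ and a public register of $\lceil3R/\theta\rceil$ bits. In each use, the channel does the following.

1. It prepares a fresh copy of $\rho_{A'BE}$.
2. It performs a Bell measurement on $A_1A'$ and reads the public register.
3. It gives $B$ to Bob, $E$ to Eve, and both classical results to each of them.

*Converse.* Given a copy of $\rho$, Alice can simulate one use of $\mathcal N$. She performs the two measurements herself and announces the results. Every two-way assisted code for $n$ uses is therefore a key distillation protocol for $\rho^{\otimes n}$ with the same error. Hence $P^{\leftrightarrow}(\mathcal N)\le K(\rho)$. Since $\rho_{A'B}$ is separable, the simulation also shows that the channel to Bob is entanglement breaking.

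*Achievability.* In the first $n$ uses, Alice inputs halves of locally prepared maximally entangled pairs. The Bell outcomes are uniform and carry no information about the prepared states. Bob performs his part of the protocol of Proposition 10. He then sends one public message, containing his outcomes and the channel's Bell outcomes.

Alice applies the teleportation corrections, after which she holds the systems $A'$. She completes her part of the protocol and encrypts a message in $\mathbb Z_q^{nJ}$ by adding the key to it. Her announcement and the ciphertext together take at most $q^{3nJ}=2^{3nR}$ values. She sends them through the public register in $\lceil\theta n\rceil$ further uses. During these uses she feeds a fixed state into $A_1$, so the other outputs are independent of everything else.

Bob always decodes correctly. Conditioned on $\hat F=F$, the message is independent of Eve's view. Thus the error is at most $\varepsilon$, and $P^{\leftarrow}_\varepsilon(\mathcal N)\ge R/(1+\theta)$. The theorem follows from (18). ∎

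### 6.2 Proof of Theorem 5

**(a)** In Proposition 10, replace the measurement of Theorem 1(b) by that of Theorem 1(c). Then $\hat F=F$ always, so the key is perfect. The pair $\Phi$ is restored before Alice makes her announcement.

**(b)** Enlarge Alice's and Bob's spaces by an orthogonal copy of $\mathbb C^d$ each, and Eve's space by one symbol $\perp$. This does not change $K(\rho)$. For $0\le\eta<1$ put

$$
\rho_\eta=(1-\eta)\rho+\eta\,|\Phi\rangle\langle\Phi|\otimes|{\perp}\rangle\langle{\perp}|,
$$

where $\Phi$ lives on the new subspaces. Each party can tell locally which term is present without disturbing it.

Fix $\eta>0$ and a small $\delta>0$. With probability tending to one, $n$ copies of $\rho_\eta$ contain at least one copy of $\Phi$ and at least $(1-\eta-\delta)n$ copies of $\rho$. Part (a) then gives $K(\rho_\eta)\ge(1-\eta)R$. Hence

$$\liminf_{\eta\searrow0}K(\rho_\eta)\ge R>K(\rho_0),$$

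although $\|\rho_\eta-\rho_0\|_1\le2\eta$.

Let $\mathcal N_\eta$ be the channel built from $\rho_\eta$ as in Section 6.1, with the same $\theta$. Then $\|\mathcal N_\eta-\mathcal N_0\|_\diamond\le2\eta$. The simulation argument gives

$$P^{\leftarrow}(\mathcal N_0)\le P^{\leftrightarrow}(\mathcal N_0)\le K(\rho).$$

For $\eta>0$, run the code of Section 6.1 with the protocol just described. Its error tends to zero, so

$$P^{\leftrightarrow}(\mathcal N_\eta)\ge P^{\leftarrow}(\mathcal N_\eta)\ge\frac{(1-\eta)R}{1+\theta}.$$

By (18), both capacities are discontinuous at $\mathcal N_0$. ∎

## 7. Conclusion

The sharp threshold of unassisted private communication does not survive public feedback. For each prescribed secrecy error, however small, some finite-dimensional memoryless wiretap channel supports a rate above its two-way assisted capacity at that error. In our examples, an upper bound on the capacity cannot be both tight and a strong converse bound. In particular, no Rényi quantities that yield Arimoto bounds for these tasks can always converge to the capacity at order one, as those of [3] do for unassisted communication.

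The cause is that independent labels need not be guessed with independent errors. Local measurements can move all the errors into one rare event, but they cannot eliminate that event without shared entanglement. Since one reusable entangled pair does eliminate it, the rates are also discontinuous.

Our construction uses an eavesdropper who does not hold a purification, and it uses coherence in the honest parties' registers. It therefore leaves open the strong converse for key distillation against a purifying eavesdropper and for fully classical sources. It also leaves open two-way entanglement distillation, where a positive rate supplies the very pair that our example lacks.
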